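# Tail index estimation under arbitrary regression designs, and the critical dimension n/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tail index γ of a heavy-tailed distribution depends on neither location nor scale, and the $L^p$-quantile estimator of Girard, Stupfler and Usseglio-Carleve shares this invariance. We ask how many unknown location parameters tail index estimation can tolerate. We consider $n$ observations from a linear location-scale model with $d$ arbitrary deterministic regressors, unrestricted location coefficients and scales of comparable size. The errors are independent and identically distributed, with a Pareto-type right tail of second-order parameter $\rho<0$. Suppose that the left tail is no heavier than the right one, and that either $|\rho|<1$ and $\gamma\le2$, or $|\rho|\le1/2$. We prove that the minimax rate on the least favorable design is $(n-2d)^{\rho/(1-2\rho)}$, provided $n-2d\ge n^{1-\omega}$ for a small $\omega>0$. The optimal rate for directly observed errors is attainable on every design if and only if $\limsup d/n<1/2$. When $d\ge n/2$, some designs allow at best a logarithmic rate. The estimator is built on a weighted Huber regression and is asymptotically normal at suitable deterministic thresholds. With constant scales, it also yields estimators of extreme quantiles, expectiles and $L^p$-quantiles.

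**Keywords.** Heavy tails, high-dimensional regression, leverage, minimax rate, tail index.

## 1 Introduction

River flows, insurance claims and financial losses are seldom identically distributed. Their location and scale vary with the site, the season or the policyholder. It is therefore common to fit a regression model and to apply extreme value methods to its residuals. For heavy-tailed errors, the essential step is the estimation of the tail index γ, which governs extrapolation beyond the data (Weissman, 1978).

When the errors are observed directly, the estimator of Hill (1975) converges at the rate $n^{\rho/(1-2\rho)}$, where $\rho<0$ measures how close the tail is to a Pareto tail. This rate is optimal (Hall and Welsh, 1984; Drees, 1998). Girard et al. (2020) proposed an alternative which counts the exceedances of an empirical $L^p$-quantile. Unlike Hill's estimator, it is translation invariant. Their analysis shows that the mean and the left tail of the distribution both enter its bias. Translation invariance removes one nuisance parameter, and it is natural to ask how many can be removed.

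The theory of residual-based estimators (Resnick and Stărică, 1997) and of extremal quantile regression (Chernozhukov, 2005) concerns a fixed number of parameters. So does the general framework of Girard et al. (2021), which is the closest work to ours. Tang et al. (2025) allow a growing dimension under sparsity and conditions on the design. These results rest on consistent estimation of the regression function, which is in general impossible when $d$ is proportional to $n$. For instance, if each group of three observations has its own mean, no fitted value is consistent and some are wrong by an extreme amount. Robust regression has been studied in the proportional regime for random or otherwise regular designs (El Karoui et al., 2013; Lei et al., 2018), but that work does not describe extreme residuals.

In this paper we make no assumption on the design, except that it contains an intercept. Our main result is that the minimax error on the least favorable design satisfies

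$$\mathcal R_{n,d}\asymp (n-2d)^{\rho/(1-2\rho)}\qquad\text{when } n-2d\ge n^{1-\omega}. \tag{1.1}$$

In this sense each regressor costs two observations, and the critical dimension is $n/2$. The upper bound requires condition $\mathcal C$ below. For a left tail no heavier than the right one, this condition holds if $|\rho|<1$ and $\gamma\le2$, and for every γ if $|\rho|\le1/2$. It thus covers errors with infinite mean, as well as the range $0<|\rho|\le\gamma<1$ that Girard et al. (2020) single out as difficult.

The upper bound rests on two properties of Huber regression. First, if the leverages stay below $1/2$, the proportion of grossly wrong fitted values is essentially bounded by the *square* of the proportion of gross errors. Second, conditionally on the fit, the large residuals are exactly independent. The fit therefore need not be consistent, and the sample need not be split.

Several ingredients have precedents. The role of leverage in the breakdown and tail behavior of regression estimators is classical at fixed sample size (Huber, 1981; He et al., 1990; Ellis and Morgenthaler, 1992). Our weights are those of Cohen et al. (2015). Lemma 3 is an inequality of the kind used in $\ell_1$ decoding (Candès and Tao, 2005), proved by the contraction method of Talagrand (1990) and Cohen and Peng (2015). Lemma 2 is a stopping set argument in the spirit of Zuyev (1999). Our bias removal is related to the generalized jackknife (Gomes et al., 2000). The lower bound combines the perturbation of Hall and Welsh (1984) with a reflection.

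Section 2 defines the model and the estimator. Section 3 states the results and their limits. All proofs are in the Appendix.

## 2 Setting, notations and assumptions

Let $V\subset\mathbb R^n$ be the column space of the design. It is known, has dimension $d$ and contains the constant vectors. We observe

$$Y_i=\theta_i+\sigma_i\varepsilon_i,\qquad 1\le i\le n, \tag{2.1}$$

where $\theta,\sigma\in V$ are unknown and the $\varepsilon_i$ are independent with common distribution $F$. Write $\bar F=1-F$.

Fix $0<\underline\gamma<\overline\gamma$, $\rho<0$, $\Lambda\ge1$ and $D\ge2$. We assume that $0<\max_i\sigma_i\le D\min_i\sigma_i$, and that $F$ belongs to the following class.

$\boldsymbol{\mathcal H}$ There are $\gamma\in[\underline\gamma,\overline\gamma]$ and $c\in[1/D,D]$ such that, for all $y\ge1$,

$$\left|c^{-1}y^{1/\gamma}\bar F(y)-1\right|\le Dy^{\rho/\gamma}\qquad\text{and}\qquad \mathbb P(\varepsilon_1<-y)\le Dy^{-1/(\Lambda\gamma)}. \tag{2.2}$$

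The first inequality is the usual second-order condition of Hall and Welsh (1984). The second only bounds the left tail, and $\Lambda=1$ means that it is no heavier than the right tail. No density, symmetry or centering is assumed. We denote by $\Theta(V)$ the set of all such triples $(\theta,\sigma,F)$.

Our main upper bound uses the condition

$\boldsymbol{\mathcal C}$ $\qquad\left(1+2|\rho|-2/\Lambda\right)\max\left(1,\Lambda\overline\gamma/2\right)<|\rho|$.

If $\Lambda\overline\gamma\le2$, it reads $\Lambda(1+|\rho|)<2$. With suitable constants it covers Generalized Pareto distributions with $0<\gamma<1$, Student distributions with finite variance, and Burr distributions with $\rho>-1$ and $\gamma\le2$.

The minimax error on the least favorable design is

$$\mathcal R_{n,d}=\sup_{\dim V=d}\ \inf\Big\{t>0:\ \inf_{\tilde\gamma}\ \sup_{\Theta(V)}\mathbb P(|\tilde\gamma-\gamma|>t)\le1/4\Big\},$$

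where the estimator $\tilde\gamma$ may depend on $V$. For $d<n/2$, we construct our estimator in three steps.

**Weights.** Let $h=1/4+d/(2n)$. Let $w$ be the coordinatewise greatest vector in $[0,1]^n$ such that

$$w_i^2v_i^2\le h\sum_{j=1}^nw_j^2v_j^2\qquad\text{for all } v\in V \text{ and all } i. \tag{2.3}$$

These are linear matrix inequalities in the $w_i^2$. Put $W=\operatorname{diag}(w)$ and let $H$ be the orthogonal projector onto $WV$. Then (2.3) says that all leverages $H_{ii}$ are at most $h$. Set

$$I=\{i:w_i=1\},\qquad m=|I|,\qquad k_*=m^{-2\rho/(1-2\rho)}.$$

Lemma 1 shows that $w$ exists and that $m\ge(n-2d)/2$.

**Regression.** The Huber loss $\ell_T(x)$ equals $x^2/2$ for $|x|\le T$ and $T|x|-T^2/2$ otherwise. Fix a small $\omega>0$. Given a threshold $u>0$, put $T=un^{-\omega}$ and let

$$\hat f\in\arg\min_{f\in WV}\sum_{i=1}^n\ell_T(w_iY_i-f_i). \tag{2.4}$$

The set of minimizers is compact and convex, and we take its lexicographically smallest element. The residuals and exceedance counts are

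$$R_i=Y_i-\hat f_i\quad(i\in I),\qquad N_j(u)=\#\{i\in I:R_i>2^ju\}.$$

**Tail index.** The residuals are errors shifted by unknown and unequal amounts. Since $(y+s)^{-1/\gamma}$ expands in the powers $y^{-1/\gamma-l}$, the counts are close to a combination of the geometric sequences $j\mapsto(2^{-l}\lambda)^j$, $l\ge0$, where $\lambda=2^{-1/\gamma}$. With $J=\lceil1/\omega\rceil$, define coefficients $\phi_j$ and $\chi_j$ by

$$\sum_{j}\phi_j(z)t^j=\prod_{l=0}^{J-1}(t-2^{-l}z),\qquad \sum_{j}\chi_j(z)t^j=\prod_{l=1}^{J-1}\frac{t-2^{-l}z}{z-2^{-l}z}. \tag{2.5}$$

Let $\hat\lambda$ be the smallest root in $(0,1)$ of $Q(z)=\sum_j\phi_j(z)N_j(u)$, or $1/2$ if there is no such smallest root. We set

$$\hat\gamma(u)=-\frac{\log2}{\log\hat\lambda},\qquad \hat k(u)=\sum_j\chi_j(\hat\lambda)N_j(u).$$

The second statistic estimates $k(u)=\sum_{i\in I}\mathbb P(\sigma_i\varepsilon_i>u)$.

Finally, let $\hat u$ be the largest $u\in\{2^j:j\in\mathbb Z\}$ with $N_0(u)\ge k_*$, or $1$ if there is none. Our estimator is $\hat\gamma=\hat\gamma(\hat u)$. It uses only $Y$, $V$, ρ and ω, and it is invariant under $Y\mapsto2^jY+v$ for $j\in\mathbb Z$ and $v\in V$.

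## 3 Main results

### 3.1 Gross errors of the Huber fit

Our first result requires only an upper bound on the tails.

**Theorem 1.** *Let $0<\kappa_0\le\kappa_1$, $D_0\ge1$, $a\in(0,1)$ and $C_0=14+6\kappa_1+8/\kappa_0$. The following holds for $n\ge n_0(\kappa_0,\kappa_1,D_0,a)$. In model (2.1), assume $\max_i\sigma_i\le1$ and $\mathbb P(|\varepsilon_1|>y)\le D_0y^{-\kappa}$ for all $y>0$, with $\kappa\in[\kappa_0,\kappa_1]$. Let $w\in[0,1]^n$ be any deterministic weights for which $\max_iH_{ii}\le1/2-n^{-a}$, and let $T\ge n^{C_0a}$. Then, with probability at least $1-n^{-a}$, every minimizer in (2.4) satisfies*

$$\#\{i:|\hat f_i-w_i\theta_i|>3T\}\le n^{C_0a}\left[nT^{-2\kappa}+(nT^{-2\kappa})^{1/(2\kappa)}\right].$$

The number of errors exceeding $T$ can be of order $nT^{-\kappa}$. For $\kappa\ge1/2$, the bracket is at most $1+2nT^{-2\kappa}$, so the exponent is doubled. This exponent cannot be increased in general. In groups of three observations with separate means, two large errors of the same sign carry the fit with them.

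### 3.2 Asymptotic analysis

**Theorem 2.** *Assume $\mathcal C$. There is $\omega_0>0$, depending only on $(\underline\gamma,\overline\gamma,\rho,\Lambda)$, such that the following holds for each $\omega\in(0,\omega_0]$, uniformly over all designs with $n-2d\ge n^{1-\omega}$ and all $(\theta,\sigma,F)\in\Theta(V)$.*

*i) One has $\hat\gamma-\gamma=O_{\mathbb P}\big(m^{\rho/(1-2\rho)}\big)=O_{\mathbb P}\big((n-2d)^{\rho/(1-2\rho)}\big)$.*

*ii) If $u_n$ is deterministic and $n^{-\omega}k_*\le k(u_n)=o(k_*)$, then*

$$\sqrt{N_0(u_n)/v_J(\gamma)}\,\big(\hat\gamma(u_n)-\gamma\big)\xrightarrow{d}\mathcal N(0,1),$$

*where, with $\lambda=2^{-1/\gamma}$,*

$$v_J(\gamma)=\frac{\gamma^4\sum_{j,j'}\phi_j(\lambda)\phi_{j'}(\lambda)\lambda^{\max(j,j')}}{\big(\lambda^J\log2\,\prod_{l=1}^{J-1}(1-2^{-l})\big)^2}.$$

The variance $v_J$ does not depend on the design. We next consider extrapolation. Let $q$ be the quantile function of $F$. For $p>1$, the $L^p$-quantile $q^{(p)}(1-\pi)$ is the solution $y$ of $\mathbb E(\varepsilon_1-y)_+^{p-1}=\pi\,\mathbb E|\varepsilon_1-y|^{p-1}$. The case $p=2$ gives the expectile. Write $g_p(\gamma)=\gamma/B(p,\gamma^{-1}-p+1)$, where $B(\cdot,\cdot)$ is the Beta function.

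**Corollary 1.** *Under the conditions of Theorem 2, suppose that all $\sigma_i$ equal $\sigma_1$. Let $\pi_n\le1/n$ satisfy $\log(1/\pi_n)=O(\log n)$, and put $\hat q=\hat u\,[\hat k(\hat u)/(m\pi_n)]^{\hat\gamma}$. Then*

$$\frac{\hat q}{\sigma_1q(1-\pi_n)}-1=O_{\mathbb P}\big((n-2d)^{\rho/(1-2\rho)}\log n\big).$$

*If $F$ is fixed and $(p-1)\Lambda\gamma<1$, then $\hat f_i+g_p(\hat\gamma)^{-\hat\gamma}\hat q$ estimates the $L^p$-quantile of $Y_i$ at level $1-\pi_n$ with error $o_{\mathbb P}(\sigma_1q^{(p)}(1-\pi_n))$, simultaneously for all but $o_{\mathbb P}(\sqrt{k_*})$ indices $i\in I$.*

### 3.3 Optimality and the critical dimension

The lower bounds do not require $\mathcal C$, and they hold even if $\sigma_i=1$ is known.

**Theorem 3.** *There is $c_0>0$ such that, for all large $n$:*

*i) If $n-2d\ge\sqrt n$, then $\mathcal R_{n,d}\ge c_0(n-2d)^{\rho/(1-2\rho)}$.*

*ii) If $d\ge n/2$, then $\mathcal R_{n,d}\ge c_0/\log n$ when $\Lambda=1$, and $\mathcal R_{n,d}\ge c_0$ when $\Lambda>1$.*

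The least favorable designs consist mostly, or in part, of matched pairs. A pair with its own unknown mean cannot distinguish a right tail from a left tail. Theorem 2 shows that no other design is worse in order of magnitude.

**Corollary 2.** *Assume $\mathcal C$. Then (1.1) holds for some $\omega>0$. Moreover, for any sequence $(d_n)$,*

$$\mathcal R_{n,d_n}=O\big(n^{\rho/(1-2\rho)}\big)\quad\Longleftrightarrow\quad\limsup_{n\to\infty}d_n/n<1/2.$$

For errors with finite variance, condition $\mathcal C$ can be dropped at the price of a smaller ratio $d/n$.

**Proposition 1.** *Assume only that $\Lambda\overline\gamma<1/2$. There is $c_1>0$ such that $\mathcal R_{n,d}\asymp n^{\rho/(1-2\rho)}$ for $d\le c_1n$.*

The classes $\mathcal H$ are nested in ρ. For $\Lambda=1$, a polynomial rate is therefore attainable on every design for all ρ and $\overline\gamma$ when $\limsup d/n<1/2$, and on some designs it is not attainable when $d\ge n/2$. We do not determine the exact rate when $\mathcal C$ fails, apart from Proposition 1, nor when $0<n-2d<n^{1-\omega}$. As in Hall and Welsh (1984), the tuning uses ρ. No claim is made about optimal constants or finite-sample performance.

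## 4 Appendix

We write $\alpha=1/\gamma$, $r=|\rho|$, $P=\mathrm{Id}-H$ and $s=\hat f-W\theta$. Thus $s\in WV$, and $R_i=\sigma_i\varepsilon_i-s_i$ for $i\in I$. Except in Theorem 1, we rescale so that $\max_i\sigma_i=1$. The grid for $\hat u$ then becomes an arbitrary geometric grid of ratio 2. Limits are taken along arbitrary sequences of designs and parameters, which gives the stated uniformity.

### 4.1 Preliminary results

The first lemma is essentially due to Cohen et al. (2015). We include a short proof.

**Lemma 1.** *The set of $w\in[0,1]^n$ satisfying (2.3) has a greatest element, for which $m\ge n-d/h\ge(n-2d)/2$.*

*Proof.* This set is compact, contains $0$ and is stable under coordinatewise maxima. A maximizer of $\sum_iw_i$ is therefore its greatest element. It remains to find one element with at most $d/h$ coordinates below 1.

Let $X$ have orthonormal columns spanning $V$, and rows $x_i^\top$. For $t>0$, put

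$$h_i(w)=w_i^2x_i^\top(X^\top W^2X+t\,\mathrm{Id})^{-1}x_i.$$

These functions are continuous, their sum is at most $d$, and $h_i$ is nonincreasing in $w_j$ for $j\ne i$. Maximize $\sum_iw_i$ over $[0,1]^n$ subject to $h_i(w)\le h$ for all $i$. At a maximizer, $w_i<1$ forces $h_i(w)=h$, so at most $d/h$ weights are below 1. By the Cauchy–Schwarz inequality,

$$w_i^2v_i^2\le h\big(\|Wv\|_2^2+t\|v\|_2^2\big)\qquad\text{for all } v\in V.$$

A limit point as $t\to0$ is the required element. Finally, $n-d/h=n(n-2d)/(n+2d)$. □

The second lemma replaces sample splitting.

**Lemma 2.** *Fix $u\ge T>0$ and let $\hat A=\{i\in I:R_i>u\}$. There is a σ-field $\mathcal G$ with respect to which $\hat A$ and $s$ are measurable, and which has the following property. Given $\mathcal G$, the $\varepsilon_i$, $i\in\hat A$, are independent, and $\varepsilon_i$ has distribution $F$ conditioned on $\sigma_i\varepsilon_i>u+s_i$.*

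*Proof.* Call a point of $WV$ *optimal* for a convex function if it is its lexicographically smallest minimizer. This property is local. Indeed, if $f$ is not optimal, then some $f'$ has a smaller value, or is a lexicographically smaller minimizer. The same is then true of every point of the segment $(f,f']$.

Let Φ be the objective in (2.4). For $A\subset I$, put

$$\Phi_A(f)=\sum_{i\notin A}\ell_T(w_iY_i-f_i)-T\sum_{i\in A}f_i.$$

The difference $\Phi-\Phi_A$ is constant on the open set $\{f:Y_i-f_i>u\text{ for all }i\in A\}$. A point of this set is thus optimal for Φ if and only if it is optimal for $\Phi_A$. Consequently, $\hat A=A$ holds if and only if both of the following hold:

- $\Phi_A$ has an optimal point $f^A$, and $Y_i\le f^A_i+u$ for $i\in I\setminus A$;
- $Y_i>f_i^A+u$ for $i\in A$.

In that case $\hat f=f^A$. The first condition and the point $f^A$ depend only on $(Y_i)_{i\notin A}$. They are semialgebraic in these variables, hence measurable. Given these variables, the second condition is a product event. The result follows with $\mathcal G$ generated by $\hat A$ and $(Y_i)_{i\notin\hat A}$. □

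The next lemma controls $H$ on a sparse random set of rows. For $L\ge1$, let $\mathcal N_l=\{j:|H_{jl}|>1/L\}$. Write $j\sim j'$ if $j\ne j'$ and both belong to some $\mathcal N_l$. Since $H$ is symmetric and $\sum_jH_{jl}^2\le1$, each $j$ has at most $L^4$ neighbors for this relation.

**Lemma 3.** *Let $H$ be an orthogonal projector with $\max_iH_{ii}\le h$. Let $O$ contain each index independently with probability δ. There is a random variable $Z\ge0$ with $\mathbb EZ\le2\log(2n)/L+4\delta L$ and the following property. For every $G\subset O$ containing no two neighbors, and every $x\in\mathbb R^n$,*

$$\sum_{j\in G}|(Hx)_j|\le(h+Z)\|x\|_1+\delta\sqrt n\,\|Px\|_2.$$

*Proof.* Write $H=H'+H''$, where $H'$ retains the entries of modulus larger than $1/L$. Each column of $H'$ has at most one nonzero entry in $G$, and $|H_{jl}|\le(H_{jj}H_{ll})^{1/2}\le h$. Hence $\sum_{j\in G}|(H'x)_j|\le h\|x\|_1$.

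Each column of $H'$ also has $\ell_1$ norm at most $L$. Since $H''x=x-Px-H'x$,

$$\|H''x\|_1\le2L\|x\|_1+\sqrt n\,\|Px\|_2.$$

Define

$$Z_0=\sup_{\|x\|_1\le1}\sum_j(\mathbb 1_{\{j\in O\}}-\delta)|(H''x)_j|\ \ge0.$$

Then $\sum_{j\in O}|(H''x)_j|\le Z_0\|x\|_1+\delta\|H''x\|_1$, which gives the inequality with $Z=Z_0+2\delta L$.

Let $\zeta_j$ be independent uniform signs. We use symmetrization and then the contraction principle, which states that $\mathbb E\sup_{t\in\mathcal T}\sum_j\zeta_j|t_j|\le\mathbb E\sup_{t\in\mathcal T}\sum_j\zeta_jt_j$ for bounded $\mathcal T\subset\mathbb R^n$ (Boucheron et al., 2013, Chapter 11). This gives

$$\mathbb EZ_0\le2\,\mathbb E\max_l|S_l|,\qquad S_l=\sum_j\zeta_j\mathbb 1_{\{j\in O\}}H''_{jl}.$$

Since $L|H''_{jl}|\le1$ and $\cosh t\le1+t^2$ on $[-1,1]$, we have $\mathbb Ee^{\pm LS_l}\le e^{\delta L^2}$. By Jensen's inequality, $\mathbb E\max_l|S_l|\le(\log(2n)+\delta L^2)/L$. □

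The last lemma treats the tail step at a fixed threshold. Put $T=un^{-\omega}$ and $b(u)=\#\{i\in I:|s_i|>3T\}$.

**Lemma 4.** *Let $F\in\mathcal H$, and let the residuals $R_i=\sigma_i\varepsilon_i-s_i$ satisfy the conclusion of Lemma 2. Let $u$ be deterministic, with $k=k(u)\to\infty$, $k=O(k_*)$ and $b(u)=o_{\mathbb P}(\sqrt k)$. Then*

$$\hat\gamma(u)-\gamma=O_{\mathbb P}(k^{-1/2})\qquad\text{and}\qquad\hat k(u)=k+O_{\mathbb P}(\sqrt k).$$

*If $k=o(k_*)$, the limit in Theorem 2 ii) holds.*

*Proof.* By (2.2), $u\to\infty$ and $k\asymp mu^{-\alpha}$. Therefore

$$\sqrt k\,u^{-\alpha r}\asymp(k/k_*)^{1/2+r}. \tag{4.1}$$

Moreover,

$$\#\{i\in I:\sigma_i\varepsilon_i>u+3T\}-b(u)\le N_0\le\#\{i\in I:\sigma_i\varepsilon_i>u-3T\}+b(u). \tag{4.2}$$

Both counts are sums of independent indicators with mean $k(1+o(1))$. Hence $N_0/k\to1$ in probability.

Let $A^\circ=\{i\in\hat A:|s_i|\le3T\}$ and $t_i=s_i/u$. For $i\in A^\circ$ we have $|t_i|^J=O(1/n)$. By (2.2) and Taylor's formula, uniformly in $i\in A^\circ$ and $0\le j\le J$,

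$$\begin{aligned}\mathbb P(R_i>2^ju\mid\mathcal G)&=\Big(\frac{2^j+t_i}{1+t_i}\Big)^{-\alpha}+O(u^{-\alpha r})\\&=(1+t_i)^\alpha\sum_{l=0}^{J-1}\binom{-\alpha}{l}t_i^l\,(2^{-l}\lambda)^j+O(n^{-1}+u^{-\alpha r}).\end{aligned} \tag{4.3}$$

In particular, $N_j/N_0-\lambda^j\to0$ in probability. The coefficients of $Q(z)/N_0$ thus approach those of $\prod_{l<J}(\lambda-2^{-l}z)$. The roots $2^l\lambda$ of this polynomial are simple, and λ stays in a compact subset of $(0,1)$. It follows that $\hat\lambda-\lambda\to0$ in probability. By the mean value theorem,

$$\hat\lambda-\lambda=\frac{Q(\lambda)\,(1+o_{\mathbb P}(1))}{N_0\,\lambda^{J-1}\prod_{l=1}^{J-1}(1-2^{-l})}. \tag{4.4}$$

Write $Q(\lambda)=\sum_{i\in\hat A}U_i$, with $U_i=\sum_j\phi_j(\lambda)\mathbb 1_{\{R_i>2^ju\}}$. These variables are bounded and conditionally independent. By (2.5), $\sum_j\phi_j(\lambda)(2^{-l}\lambda)^j=0$ for $0\le l<J$. Thus (4.3) gives

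$$Q(\lambda)=\sum_{i\in A^\circ}\big(U_i-\mathbb E[U_i\mid\mathcal G]\big)+O\big(b(u)+1+N_0u^{-\alpha r}\big).$$

For $i\in A^\circ$, the conditional variance of $U_i$ is $\sum_{j,j'}\phi_j(\lambda)\phi_{j'}(\lambda)\lambda^{\max(j,j')}+o(1)$. The main term is at least $(1-\lambda)\phi_0(\lambda)^2>0$, as $U_i=\phi_0(\lambda)$ when $R_i\le2u$. We apply the central limit theorem conditionally on $\mathcal G$, and use (4.1), (4.4) and $d\gamma/d\lambda=\gamma^2/(\lambda\log2)$. This proves both assertions on $\hat\gamma(u)$.

Next, $\sum_j\chi_j(\lambda)(2^{-l}\lambda)^j$ equals 1 for $l=0$ and 0 for $1\le l<J$. Replacing $\hat\lambda$ by λ changes $\hat k(u)$ by $O_{\mathbb P}(\sqrt k)$, so (4.3) yields

$$\hat k(u)=\sum_{i\in A^\circ}(1+t_i)^\alpha+O_{\mathbb P}(\sqrt k).$$

To evaluate this sum, consider $\#\{i\in I:\sigma_i\varepsilon_i>2u\}=\lambda k+O_{\mathbb P}(\sqrt k)$. For large $n$, it differs by at most $b(u)$ from the same count over $A^\circ$. Given $\mathcal G$, the latter has mean $\lambda\sum_{A^\circ}(1+t_i)^\alpha+O(N_0u^{-\alpha r})$ and variance at most $N_0$. Hence the sum is $k+O_{\mathbb P}(\sqrt k)$. □

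### 4.2 Proofs of main results

#### 4.2.1 Proof of Theorem 1

Put $\eta=n^{-a}$, $L=n^{3a}$, $\tau=T/L\ge1$ and $\delta=\mathbb P(|\varepsilon_1|>\tau)$. The choice of $C_0$ ensures that $\delta\le L^{-2}$ for large $n$. Define

$$O=\{j:|\varepsilon_j|>\tau\},\qquad B=\{j\in O:|\varepsilon_{j'}|\ge|\varepsilon_j|\text{ for some }j'\sim j\},\qquad G=O\setminus B.$$

The set $G$ contains no two neighbors. Let $e_j=w_j\sigma_j\varepsilon_j$, $\xi_j=e_j\mathbb 1_{\{j\notin O\}}$ and $\beta_j=e_j\mathbb 1_{\{j\in B\}}$.

*Step 1: three events.* We apply Lemma 3 with $h=1/2-\eta$, and Markov's inequality to $Z$. Outside an event of probability at most $(4\log(2n)+8)n^{-2a}$,

$$\sum_{j\in G}|(Hx)_j|\le\frac{1-\eta}2\|x\|_1+\delta\sqrt n\,\|Px\|_2\qquad\text{for all }x\in\mathbb R^n. \tag{4.5}$$

The vector $\mathbb E\xi$ is a multiple of $W\sigma\in WV$, so $P\xi$ is centered. The $\xi_j$ are independent and bounded by τ, and the rows of $P$ have Euclidean norm at most 1. By Hoeffding's inequality, outside an event of probability at most $2n\exp(-\eta^2L^2/8)$,

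$$\|P\xi\|_\infty\le\eta T/2. \tag{4.6}$$

Finally, $\|\beta\|_1\le\sum_{j\sim j'}M_{jj'}\mathbb 1_{\{M_{jj'}>\tau\}}$, where $M_{jj'}=\min(|\varepsilon_j|,|\varepsilon_{j'}|)$. This sum over ordered pairs has at most $nL^4$ terms, and $\mathbb P(M_{jj'}>y)\le D_0^2y^{-2\kappa}$. Let $z=(D_0^2nL^5)^{1/(2\kappa)}$. All $M_{jj'}$ are at most $z$ with probability at least $1-1/L$. Integrating the tail bound gives

$$\mathbb E\big[M_{jj'}\mathbb 1_{\{\tau<M_{jj'}\le z\}}\big]\le D_0^2(1+\log z)(\tau^{1-2\kappa}+z^{1-2\kappa}).$$

By Markov's inequality, outside an event of probability at most $2/L$,

$$\|\beta\|_1\le(1+\log z)(D_0^2nL^5\tau^{1-2\kappa}+z). \tag{4.7}$$

For large $n$, the three exceptional probabilities sum to at most $n^{-a}$. We now assume (4.5)–(4.7).

*Step 2: a deterministic inequality.* Let $\psi(t)=\max(-T,\min(t,T))$, applied coordinatewise. Every minimizer satisfies the first-order condition $H\psi(e-s)=0$. Put

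$$g=\psi(s-\xi-\beta),\qquad y=g+\psi(e-s),\qquad x=s-\xi-g.$$

Outside $G$ we have $e=\xi+\beta$. Thus $y$ is supported by $G$, with $\|y\|_\infty\le2T$ and $Hg=Hy$. Since $Ps=0$, we also have $Pg=-P\xi-Px$. Therefore

$$\langle g,x\rangle=\langle y,Hx\rangle-\langle P\xi,x\rangle-\|Px\|_2^2.$$

By (4.5) and (4.6),

$$\begin{aligned}\langle g,x\rangle&\le T(1-\eta/2)\|x\|_1+2T\delta\sqrt n\,\|Px\|_2-\|Px\|_2^2\\&\le T(1-\eta/2)\|x\|_1+T^2n\delta^2.\end{aligned}$$

On the other hand, $\psi(t)(t-\psi(t))=T|t-\psi(t)|$ for every real $t$. Applying this to the coordinates of $s-\xi-\beta$ gives

$$\langle g,x\rangle=T\|x-\beta\|_1+\langle g,\beta\rangle\ge T\|x\|_1-2T\|\beta\|_1.$$

Combining the two bounds, we get $\eta\|x\|_1\le4\|\beta\|_1+2Tn\delta^2$.

*Step 3: conclusion.* Since $|s_i|\le|x_i|+2T$, at most $\|x\|_1/T$ indices satisfy $|s_i|>3T$. By (4.7) and $\delta\le D_0L^\kappa T^{-\kappa}$, this number is at most

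$$C\eta^{-1}(\log n)\left[L^{4+2\kappa}\,nT^{-2\kappa}+L^{5/(2\kappa)}(nT^{-2\kappa})^{1/(2\kappa)}\right],$$

with $C=C(\kappa_0,\kappa_1,D_0)$. The result follows from the values of η, $L$ and $C_0$. □

#### 4.2.2 Proof of Theorem 2

Put $\kappa=1/(\Lambda\gamma)$. By (2.2), $\mathbb P(|\varepsilon_1|>y)\le D(D+2)y^{-\kappa}$ for all $y>0$. For large $n$,

$$1/2-h=(n-2d)/(4n)\ge n^{-2\omega}\qquad\text{and}\qquad n^{1-2\omega}\le m\le n.$$

Let $u_*=m^{\gamma/(1+2r)}$, so that $mu_*^{-\alpha}=k_*$. Let $\mu=\max\{0,\,1-2/(\Lambda(1+2r))\}$. Condition $\mathcal C$ states that

$$\mu\max(1,\Lambda\overline\gamma/2)<r/(1+2r). \tag{4.8}$$

In this paragraph $C$ depends only on $(\underline\gamma,\overline\gamma,\rho,\Lambda)$. If $u\ge u_*n^{-\omega}$, then $T\ge n^{\gamma/(1+2r)-C\omega}$ and $nT^{-2\kappa}\le n^{\mu+C\omega}$. For small ω, Theorem 1 applies with $a=2\omega$ and bounds $b(u)$ by $n^{\mu\max(1,\Lambda\overline\gamma/2)+C\omega}$. We also have $\sqrt{k_*}\ge n^{r/(1+2r)-\omega}$. By (4.8), we can choose $\omega_0$ so small that

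$$\mathbb P\big(b(u)>n^{-\omega}\sqrt{k_*}\big)\le n^{-2\omega}\qquad\text{for each }u\ge u_*n^{-\omega}, \tag{4.9}$$

and that $n^{-\omega}k_*\to\infty$. Lemmas 2 and 4 therefore apply whenever $n^{-\omega}k_*\le k(u)=O(k_*)$. This proves ii).

For i), we locate $\hat u$. By (2.2), there is a constant $C_1\ge2$ such that, for large $n$,

$$k(C_1u_*/2)\le k_*/2\qquad\text{and}\qquad k(4u_*/C_1)\ge2k_*.$$

There is also a constant $C_2$ such that $\|\varepsilon\|_2<n^{C_2}$ with probability tending to 1. On this event, if $T\ge n^{C_2}$, the minimum in (2.4) is less than $T^2/2$. All residuals are then smaller than $T$, so $N_0(u)=0$.

Only $O(\log n)$ grid points lie in $[u_*/C_1,n^{C_2+\omega}]$. By (4.9), $b(u)\le\sqrt{k_*}$ at all of them, with probability tending to 1. We now use (4.2), and apply Chebyshev's inequality to the numbers of $i\in I$ for which $\sigma_i\varepsilon_i$ exceeds $C_1u_*/2$ and $4u_*/C_1$. With probability tending to 1:

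- $N_0(u)<k_*$ at every grid point $u\ge C_1u_*$;
- $N_0(u)\ge k_*$ at the grid point in $[u_*/C_1,2u_*/C_1)$.

Hence $\hat u\in[u_*/C_1,C_1u_*]$ with probability tending to 1. This interval contains a bounded number of deterministic grid points. Lemma 4 applies to each of them with $k\asymp k_*$. A union bound gives $\hat\gamma-\gamma=O_{\mathbb P}(k_*^{-1/2})$, and Lemma 1 completes the proof. □

#### 4.2.3 Proof of Corollary 1

Here $\sigma_i=1$ after rescaling. The same union bound, Lemma 4 and (2.2) give

$$\hat k(\hat u)=mc\,\hat u^{-\alpha}\big(1+O_{\mathbb P}(k_*^{-1/2})\big).$$

Inverting (2.2) gives $q(1-\pi_n)=(c/\pi_n)^\gamma(1+O(\pi_n^r))$. Therefore

$$\log\frac{\hat q}{q(1-\pi_n)}=(\hat\gamma-\gamma)\log\frac{\hat k(\hat u)}{m\pi_n}+O_{\mathbb P}(k_*^{-1/2})=O_{\mathbb P}(k_*^{-1/2}\log n).$$

For the second assertion, we use Corollary 1 of Daouia et al. (2019). It states that $q^{(p)}(1-\pi)/q(1-\pi)\to g_p(\gamma)^{-\gamma}$ as $\pi\to0$, provided $\bar F$ is regularly varying with index $-1/\gamma$, $\gamma<1/(p-1)$ and $\mathbb E|\varepsilon_1|^{p-1}<\infty$. These conditions hold here. The $L^p$-quantile of $Y_i$ is $\theta_i+q^{(p)}(1-\pi_n)$. Apart from $b(\hat u)=o_{\mathbb P}(\sqrt{k_*})$ indices of $I$, we have $|\hat f_i-\theta_i|\le3\hat un^{-\omega}=o_{\mathbb P}(q(1-\pi_n))$. □

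#### 4.2.4 Proof of Theorem 3

Take $\sigma_i=1$ and $\alpha=1/\overline\gamma$. For $u\ge1$ and $\delta>0$, let $F_0$ be defined by

$$\mathbb P(\varepsilon>y)=\tfrac12y^{-\alpha},\qquad\mathbb P(\varepsilon<-y)=\tfrac12y^{-\alpha}\min\{1,(u/y)^\delta\},\qquad y\ge1.$$

Then $F_0\in\mathcal H$, with tail index $\gamma_0=1/\alpha$. For $\varepsilon\sim F_0$, let $F_1$ be the distribution of $-\varepsilon$, and $F_2$ that of $\max(-\varepsilon,-e^{1/\delta})$. Both have tail index $\gamma_1=1/(\alpha+\delta)$. The left tail of $F_2$ is at most $(e/2)y^{-(\alpha+\delta)}$, so it satisfies (2.2). The total variation distance between $F_1^{\otimes n}$ and $F_2^{\otimes n}$ is at most $ne^{-\alpha/\delta}$.

*The design.* Let $V$ consist of the vectors that are constant on each block of a partition. In case i), take $d-1$ pairs and one last block of size $n-2d+2$, on which we set $\theta=0$. In case ii), take $n-d$ pairs and $2d-n$ singletons. Give the pairs and singletons independent means, uniform on $[-M,M]$.

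The data are equivalent to three components: the first response of each pair or singleton, the differences within pairs, and the last block if there is one. Let $M\to\infty$ with $n$ fixed. Conditionally on the errors, the first component is uniform on a translated cube. Up to a vanishing total variation error, it can thus be replaced by an independent uniform vector whose distribution does not depend on $F$. The differences have the same distribution under $F_0$ and $F_1$. Only the last block can therefore distinguish $F_0$ from $F_1$.

If two distributions in $\mathcal H$ produce mixtures at total variation distance less than $1/2$, the usual testing argument gives $\mathcal R_{n,d}\ge|\gamma_0-\gamma_1|/2$. This is of order δ.

*Case i).* Take $u=(n-2d)^{1/(\alpha(1+2r))}$ and $\delta=tu^{-\alpha r}$, with $t=\alpha\min(r,1/4)$. Then $u^\delta\to1$ and $ne^{-\alpha/\delta}\to0$.

The right tail of $F_2$ has constant $c=u^\delta/2$. Its relative deviation from $cy^{-(\alpha+\delta)}$ vanishes for $y\ge u$ and is at most $\delta\log(u/y)$ for $1\le y\le u$. In that range,

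$$y^{(\alpha+\delta)r}\,\delta\log(u/y)\le t\,u^{\delta r}(y/u)^{\alpha r}\log(u/y)\le\frac{t\,u^{\delta r}}{e\alpha r}\le1$$

for large $n$. Hence $F_2\in\mathcal H$.

The distributions $F_0$ and $F_1$ agree on $[-u,u]$. Beyond $\pm u$, the variable $\log(|\varepsilon|/u)$ is exponential with rate α or $\alpha+\delta$. The Kullback–Leibler divergence on the last block is therefore

$$(n-2d+2)\,\frac{u^{-\alpha}}2\,\frac{\delta^2}{\alpha(\alpha+\delta)}\le\frac{t^2}{\alpha^2}\le\frac1{16}.$$

By Pinsker's inequality, the mixtures under $F_0$ and $F_2$ are at distance at most $1/4+o(1)$. This proves i).

*Case ii).* Take $u=1$, so that all right tails are exactly Pareto. There is no last block. If $\Lambda>1$, fix $\delta>0$ with $\alpha+\delta\le\min(\Lambda\alpha,1/\underline\gamma)$. Then $F_1\in\mathcal H$, and we compare $F_0$ with $F_1$. If $\Lambda=1$, take $\delta=\alpha/(2\log n)$ and compare $F_0$ with $F_2$, noting that $ne^{-\alpha/\delta}=1/n$. □

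#### 4.2.5 Proof of Corollary 2

Theorems 2 and 3 give (1.1), and hence the sufficiency. For the necessity, note that $\mathcal R_{n,d}$ is nondecreasing in $d$, since enlarging $V$ enlarges $\Theta(V)$. If $\limsup d_n/n\ge1/2$, choose along a subsequence $d_n'\le d_n$ with $\sqrt n\le n-2d_n'=o(n)$, and apply Theorem 3 i). □

#### 4.2.6 Proof of Proposition 1

The lower bound is Theorem 3 i). For the upper bound, we replace the Huber fit by a median of least squares predictions. Fix $\omega=\underline\gamma/(4+8r)$, an odd integer $K\ge2/\omega$, and $c_1=1/(4K(K+1))$.

Assign the indices independently and uniformly to groups $S_0,\dots,S_K$. For $l\ge1$, let $h_{il}$ be the leverage of $i$ in the design restricted to $S_l\cup\{i\}$. It does not depend on the group of $i$, so

$$\mathbb E\sum_{i\in S_0}h_{il}=\mathbb E\sum_{i\in S_l}h_{il}\le d.$$

The set $I=\{i\in S_0:\max_lh_{il}\le1/2\}$ thus has expected size at least $n/(K+1)-2Kd\ge n/(2K+2)$. Fix an assignment for which $m=|I|$ is at least this large.

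For $i\in I$, least squares on $S_l$ gives a linear prediction that reproduces $v_i$ for every $v\in V$. Its coefficients have squared norm $h_{il}/(1-h_{il})\le1$. Its error has mean $\sigma_i\mathbb E\varepsilon_1$ and variance at most $\operatorname{Var}\varepsilon_1$, and both are bounded over $\mathcal H$. Let $\hat f_i$ be the median of these $K$ independent predictions, and $s_i=\hat f_i-\theta_i$. By Chebyshev's inequality,

$$\mathbb P\Big(\max_{i\in I}|s_i|>n^\omega\Big)\le n2^K(Cn^{-2\omega})^{K/2}\to0.$$

With probability tending to 1, we then have $b(u)=0$ simultaneously for all $u\ge u_*n^{-\omega}$. The vector $s$ is independent of $(\varepsilon_i)_{i\in I}$, so the conclusion of Lemma 2 holds with $\mathcal G$ generated by $s$ and $\hat A$. As in Section 4.2.2, (4.2) locates $\hat u$ in $[u_*/C_1,C_1u_*]$, and Lemma 4 gives $\hat\gamma-\gamma=O_{\mathbb P}(n^{\rho/(1-2\rho)})$. □
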